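\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\corner}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\LC}{LC}

\begin{document}

\title{The Split Rank of Corner Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basu and Molinaro showed that the first split closure of a corner relaxation is given by one explicit family of cut-generating functions, the \emph{$\alpha$-cuts}. We determine how many rounds of split cuts it takes to obtain all the other valid cuts. We prove that Gomory's master cyclic group polyhedron of order $N$ has split rank $N^{1\pm o(1)}$, for every nonzero right-hand side. The lower bound persists for $t$-branch split cuts, for every fixed $t$. The upper bound comes from a general result: a pure-integer corner polyhedron with $m$ nonbasic variables and a group of order $N$ has split rank $O(m\log^{11}N)$, regardless of the number of rows. With continuous variables there is no bound, even for one row. For every $t$, some two-slope Gomory--Johnson facet generates a cut that no finite number of rounds of $t$-branch split cuts implies.
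\end{abstract}

\section{Introduction}

A cutting plane can be read off the simplex tableau with a \emph{cut-generating function} \cite{Gomory,GJ}, or it can be derived from a \emph{disjunction} \cite{Balas}. Basu and Molinaro \cite{BM} found an exact correspondence between the simplest members of the two classes. The split cuts of a corner relaxation are, up to domination, its $\alpha$-cuts: one aggregates the rows with integer multipliers $\alpha$ and applies the Gomory mixed-integer function. They also showed that this one round of cuts can leave an arbitrarily large gap, even for a pure-integer relaxation with one row.

This leaves open how far the remaining cut-generating functions are from split cuts. For a single row one might expect them to be close. Well-known families of one-row facets are built by repeated mixed-integer rounding \cite{DG06,KF}, and the standard examples of infinite split rank use at least two rows \cite{CKS,DL,BCM}. The natural test case is the master cyclic group polyhedron, whose facets yield all cuts for one-row pure-integer corner relaxations with a given denominator \cite{Gomory}.

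In this paper we determine the split rank of these polyhedra up to a factor $N^{o(1)}$. It is nearly linear in the number of variables, and up to such a factor no corner polyhedron with a group of the same order is worse. In \S\ref{sec:prelim} we fix the terminology, and in \S\ref{sec:results} we state the results.

\subsection{Preliminaries}\label{sec:prelim}

We write $[a]$ for the fractional part of $a$, $e_j$ for a unit vector, and $\log$ for the binary logarithm.

\subsubsection{Corner Relaxations}

Given a rational point $f\in\R^n\setminus\Z^n$ and finite sets $R,Q$ of rational vectors, the \emph{corner relaxation} $\corner(f,R,Q)$ consists of the solutions to
\[
x=f+\sum_{r\in R}r\,s(r)+\sum_{q\in Q}q\,y(q),\qquad x\in\Z^n,\quad s\in\R^R_+,\quad y\in\Z^Q_+ .
\]
We assume it is nonempty and eliminate $x$, so the linear relaxation is the nonnegative orthant. Let $\LL$ be the set of $(s,y)$, of arbitrary sign, for which $x$ and $y$ are integral.

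If $R=\emptyset$, the columns $q_1,\dots,q_m$ generate a finite subgroup $G$ of $\R^n/\Z^n$. With $b=-f$, the feasible set is
\begin{equation}\label{eq:group}
X=\Big\{y\in\Z^m_+:\ \sum_j y_jq_j=b\ \text{ in } G\Big\},
\end{equation}
and $\conv X$ is the \emph{corner polyhedron}. For a basis of a program with integer data, $|G|$ divides the determinant of the basis. More generally, an \emph{instance} is any nonempty set \eqref{eq:group} with $G$ a finite abelian group and $b\ne0$. The \emph{master cyclic group polyhedron} $P(N,b)$ is the case where $G=\Z/N\Z$ and the columns are its $N-1$ nonzero elements.

\subsubsection{Split Cuts and Rank}

An \emph{integral form} for a set $\LL$ is an affine function that takes integer values on $\LL$. For a corner relaxation these are the functions $\alpha x+\beta y+\beta_0$ with integer coefficients. For \eqref{eq:group} they are the functions $\sum_j a_jy_j-a_0$ with $a_j\equiv\chi(q_j)$ and $a_0\equiv\chi(b)$ modulo $1$, for some character $\chi:G\to\R/\Z$.

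The \emph{split closure} \cite{CKS} and the \emph{$t$-dimensional lattice closure} \cite{DGM} of a convex set $K$ are
\begin{align*}
\SC(K)&=\bigcap_{a}\conv\{z\in K: a(z)\le0\text{ or }a(z)\ge1\},\\
\LC_t(K)&=\bigcap_{a_1,\dots,a_t}\conv\{z\in K: a_1(z),\dots,a_t(z)\in\Z\},
\end{align*}
where the intersections range over integral forms. The \emph{split rank} of $K$ is the least $k$ with $\SC^k(K)=\conv(K\cap\LL)$. The split rank of a valid inequality is the least $k$ for which it holds on $\SC^k(K)$. We define the \emph{$t$-rank} in the same way, using $\LC_t$. For a corner relaxation, $K$ is always its linear relaxation.

The set $\LC_t(K)$ satisfies all $t$-branch split cuts \cite{LR}, so a lower bound on the $t$-rank applies to those cuts and in particular to split cuts. Since integral forms pull back under affine maps, we also have the following.

\begin{observation}\label{obs:map}
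If $\varphi$ is affine, $\varphi(\LL')\subseteq\LL$ and $\varphi(K')\subseteq K$, then $\varphi(\SC^k(K'))\subseteq\SC^k(K)$ for all $k$. The same holds for $\LC_t$.
\end{observation}

\subsubsection{$\alpha$-cuts and Two-slope Facets}

In the notation of \eqref{eq:group}, each character with $\chi(b)\neq0$ gives the \emph{$\alpha$-cut}
\begin{equation}\label{eq:alpha}
\sum_j\min\left\{\frac{[\chi(q_j)]}{[\chi(b)]},\ \frac{1-[\chi(q_j)]}{1-[\chi(b)]}\right\}y_j\ \ge\ 1 .
\end{equation}
These inequalities, together with $y\ge0$, describe the first split closure \cite{BM}.

For one row and $b=-f$, a function $\pi:\R\to\R_+$ is \emph{minimal} if it is $\Z$-periodic and subadditive, with $\pi(0)=0$ and $\pi(u)+\pi(b-u)=1$ for all $u$. A continuous piecewise linear minimal function with only two slopes, $\gamma_+$ and $-\gamma_-$, is extreme among the valid functions \cite{GJ}. We call it a \emph{two-slope facet}. With $\psi(r)=\max\{\gamma_+r,-\gamma_-r\}$, it generates the valid cut $\sum_r\psi(r)s(r)+\sum_q\pi(q)y(q)\ge1$ for every $\corner(f,R,Q)$.

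\subsection{Statement of Results}\label{sec:results}

Our main result identifies the exponent of the split rank of the master polyhedra.

\begin{thm}\label{thm:master}
Fix $t\ge1$. There are constants $c_t$ and $c$ such that, for all sufficiently large $N$ and every $b\ne0$,
\[
\frac{N}{2^{c_t(\log N)^{2/3}}}\ \le\ t\text{-rank of }P(N,b)\ \le\ \text{split rank of }P(N,b)\ \le\ c\,N\log^{11}N .
\]
\end{thm}

Thus nearly $N$ rounds are needed to pass from the $\alpha$-cuts to all one-row cuts, and using a fixed number of splits at a time does not lower the exponent. The lower bound uses a rational number with a denominator of $N^{1-o(1)}$ bits, whose digits are spread over $N^{1-o(1)}$ columns of $\log N$ bits each. We do not determine the factor $N^{o(1)}$.

The upper bound holds for all pure-integer corner relaxations.

\begin{thm}\label{thm:upper}
Every instance with $m$ columns and $|G|\le N$ has split rank $O(m\log^{11}N)$. Moreover, if $\pi\ge0$ and $\pi y\ge1$ is valid, then for $0<\epsilon<1$ the inequality $\pi y\ge1-\epsilon$ holds after $O((m+\log\frac1\epsilon)\log^{10}N)$ rounds.
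\end{thm}

Polytopes in $[0,1]^m$ have split rank at most $m$ \cite{Balas}. Up to the polylogarithmic factor, Theorem~\ref{thm:upper} gives the same bound for corner polyhedra, whose variables are unbounded. It also applies to knapsack problems in general integer variables (Corollary~\ref{cor:knapsack}).

Finally, continuous variables make the rank infinite already for one row.

\begin{thm}\label{thm:infinite}
For every $t\ge1$ there are a one-row corner relaxation with two continuous variables and a two-slope facet whose cut for this relaxation has infinite $t$-rank. For split cuts, four nonbasic integer variables suffice.
\end{thm}

For example, the proof shows that $s_++s_-\ge1$ is valid, with infinite split rank, for the set
\[
903y_1+602y_2+258y_3+42y_4+s_+-s_-=3613,\qquad y\in\Z^4_+,\quad s_+,s_-\ge0 .
\]

\paragraph{Comparison with earlier rank bounds}
Bhardwaj and Narayanan \cite{BN} recently proved that a pure-integer polyhedron of encoding length $L$ has split rank $O(L^9)$. For $P(N,b)$ this gives a polynomial in $N$ of degree at least nine. We use their scheme of halving the violation of an inequality by means of a transference theorem and a convex potential. The new point is that, for corner polyhedra, a halving can be made to cost a number of rounds independent of the dimension.

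Our lower bounds use the pyramid argument of Cook, Kannan and Schrijver \cite{CKS}, developed further in \cite{LR,DG13,BCM,DelPia}. Conforti et al.\ \cite[Lemma 19]{reverse} used it in pure-integer dimension three to obtain a rank logarithmic in the size of the coefficients. We need a rank nearly linear in the size of the coefficients, and hence a pyramid of nearly exponential lattice height. We know of no earlier bound of the form $N^{\Omega(1)}$ for $P(N,b)$.

\section{Wide Polytopes and Lattice Cuts}

We first put the pyramid argument in a form that covers both lower bounds. By the flatness theorem (see \cite{KL}), there is a number $\omega(t)$ with the following property: for $d\le t$, a polytope in $\R^d$ contains an integer point whenever every nonzero integer linear function varies on it by at least $\omega(t)$. We take $\omega(1)=1$. Call a polytope \emph{$t$-wide} if every integral form is either constant on it or varies on it by at least $2\omega(t)$.

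\begin{lemma}\label{lem:pyramid}
Let $K$ be convex, and let each of $u_1,\dots,u_D$ be a point of $K\cap\LL$ or the midpoint of two such points. Suppose that $M=\conv\{u_1,\dots,u_D\}$ is $t$-wide, and put $c=\frac1D\sum_iu_i$. Let $v\in K$ be such that $\aff((1-\lambda)M+\lambda v)$ meets $\LL$ for some $\lambda\in[\frac14,\frac12]$. Then
\[
c+\frac{v-c}{4D}\in\LC_t(K).
\]
\end{lemma}

\begin{proof}
Let $a=(a_1,\dots,a_t)$ be integral forms and let $S=(1-\lambda)M+\lambda v$. The polytope $a(S)$ is a translate of $(1-\lambda)a(M)$, and $a(M)$ is rational. Hence $\aff a(S)=z_0+V$ with $V$ a rational subspace, and by hypothesis we can take $z_0\in\Z^t$.

A nonzero integer linear function on the lattice $V\cap\Z^t$ extends to $\Z^t$. Composing the extension with $a$ gives an integral form that is not constant on $M$. The function therefore varies by at least $\omega(t)$ on $a(S)$. It follows that $a(S)$ contains an integer point; this is also true if $V=\{0\}$.

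So $\conv\{z\in K:a(z)\in\Z^t\}$ contains a point $p=(1-\lambda)u+\lambda v$ with $u\in M$. It also contains $M$. With $\beta=1/(4D)$, write
\[
c+\beta(v-c)=\frac\beta\lambda\,p+\Big((1-\beta)c-\frac{\beta(1-\lambda)}{\lambda}u\Big).
\]
In the parentheses each $u_i$ has coefficient at least $(1-\beta)/D-3\beta\ge0$. All coefficients sum to one, so the point lies in $\conv(M\cup\{p\})$.
\end{proof}

The closure retains all points of $K\cap\LL$, so the lemma can be applied repeatedly with the same $M$.

\section{A Nearly Linear Upper Bound}

In this section we fix $N\ge2$, put $r=\lfloor\log N\rfloor$, and consider instances with $|G|\le N$. We write $P^k=\SC^k(\R^m_+)$.

The proof has two parts. In the interior of a face of the orthant, only $O(\log^3N)$ integrality constraints matter. We then treat all faces simultaneously, keeping the bounds for smaller faces slightly ahead. This forces the badly violating points of a face away from its boundary.

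\subsection{Integrality in the Interior of a Face}

The next lemma is in the spirit of the integrality number of \cite{PSW}, but it concerns only strictly positive points.

\begin{lemma}\label{lem:round}
For every set $F$ of column indices there are $T\subseteq F$, with $|T|\le r^3+r$, and $A\in\Z^{T\times F}$ with the following properties.
\begin{enumerate}
\item The columns of $A$ indexed by $T$ form the identity matrix, and $q_j=\sum_{l\in T}A_{lj}q_l$ for all $j\in F$.
\item If $y\in\R^F$ is strictly positive, $Ay\in\Z^T$ and $\sum_l(Ay)_lq_l=b$, then $y$ is a convex combination of points of $X$ supported on $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an index set \emph{dissociated} if no nontrivial $\{0,\pm1\}$-combination of its columns vanishes. Its subset sums are distinct, so it has at most $r$ elements. Choose $T_1,\dots,T_{r^2}$ and then $T_0$, each a maximal dissociated subset of the indices of $F$ not yet chosen. Some of these sets may be empty. Let $T$ be their union, and let $J=F\setminus(T_1\cup\dots\cup T_{r^2})$.

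By maximality, there is $E\in\{0,\pm1\}^{T_0\times J}$, equal to the identity on $T_0$, with $q_j=\sum_lE_{lj}q_l$ for all $j\in J$. Likewise, for $l\in T_0$ and $1\le i\le r^2$, there is $\rho^{il}\in\{0,\pm1\}^{T_i}$ with $q_l=\sum_j\rho^{il}_jq_j$. Define $Ay=(y_{F\setminus J},Ey_J)$. This gives the first property.

For the second, we construct a random solution with mean $y$. The polytope
\[
\{z\in\R^J: Ez=Ey_J,\ \lfloor y_J\rfloor\le z\le\lceil y_J\rceil\}
\]
contains $y_J$, and each of its vertices has at most $r$ fractional coordinates. Choose a random vertex with mean $y_J$ and round its fractional coordinates without bias. We obtain $z_J\in\Z_+^J$ with mean $y_J$. The error $g=E(z_J-y_J)$ is integral, has mean zero, and satisfies $\|g\|_1\le r^2$.

Write $g$ as a sum of $\|g\|_1$ signed unit vectors. Assign these to distinct indices in $\{1,\dots,r^2\}$, uniformly at random. Whenever $\pm e_l$ is assigned to $i$, subtract $\pm\rho^{il}$ from $y_{T_i}$. This cancels the error in the group equation. The coordinates of $y_{F\setminus J}$ are positive integers and each changes by at most one, so together with $z_J$ we obtain a point of $X$. Given $g$, the expected correction is $-r^{-2}\sum_{i,l}g_l\rho^{il}$. This is linear in $g$, so its mean is zero.
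\end{proof}

\subsection{Halving the Violation}

We use two standard results.

\begin{fact}[{\cite[Theorem 2.3]{Ban}; see \cite[Lemma 2]{BN}}]\label{fact:transfer}
Let $\LL'$ be a translate of a full-rank lattice in a $d$-dimensional Euclidean space, and let $p\notin\LL'$. There is a nonconstant affine function $a$, integer on $\LL'$, with
$\dist(a(p),\Z)\ge\|\nabla a\|\dist(p,\LL')/(6d)$.
\end{fact}

\begin{fact}[{\cite{NN}; see also \cite[Section 4.1]{Nes}}]\label{fact:barrier}
A pointed closed convex cone $\mathcal K$ of dimension $d$ has a logarithmically homogeneous self-concordant barrier $\Phi$ on its relative interior, with parameter $\nu=O(d)$. Its Hessian at $x$ defines a Euclidean norm $\|\cdot\|_x$ on the span of $\mathcal K$, and:
\begin{enumerate}
\item[(a)] if $\|u\|_x<1$, then $x+u$ is in the relative interior and $\Phi(x+u)\ge\Phi(x)+\nabla\Phi(x)u+\frac14\|u\|_x^2$;
\item[(b)] if $0<\lambda\le1$ and $x'-\lambda x\in\mathcal K$, then $\Phi(x')\le\Phi(x)+\nu\ln(1/\lambda)$.
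\end{enumerate}
\end{fact}

A valid inequality $\pi y\ge1$ with $\pi\ge0$ stays valid when its coefficients are truncated at $2$. Say that it has \emph{order at most $\ell$} if $\pi\in[0,2]^m$ and at most $\ell$ coefficients are smaller than $2$. Let $\viol(k,\ell)$ be the supremum of $\max\{0,1-\pi y\}$ over all instances with $|G|\le N$, all their valid inequalities of order at most $\ell$, and all $y\in P^k$.

Suppose that $b$ is not in the subgroup generated by $\{q_j:j\in F\}$. Then some character vanishes on these columns but not on $b$, and its $\alpha$-cut \eqref{eq:alpha} gives
\begin{equation}\label{eq:base}
\sum_{j\notin F}y_j\ge1\qquad\text{on }P^1 .
\end{equation}
Taking $F=\emptyset$ shows that $\viol(1,0)=0$.

\begin{lemma}\label{lem:halve}
There is an integer $k_0=O(\log^{10}N)$, depending only on $N$, such that for all $k\ge0$, $\ell\ge1$ and $\delta>0$,
\[
\viol(k,\ell)\le\delta\ \text{ and }\ \viol(k,\ell-1)\le\frac{\delta}{16}
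\quad\Longrightarrow\quad \viol(k+k_0,\ell)\le\frac\delta2 .
\]
\end{lemma}

\begin{proof}
Let $\nu=O(r^3)$ bound the parameter in Fact~\ref{fact:barrier} for dimensions up to $r^3+r+2$. Set
\[
\eta=\frac1{96(r^3+r+1)},\qquad \beta=\nu\ln(16N)+1,\qquad k_0=\lceil28\beta/\eta^2\rceil+2 .
\]
Suppose by contradiction that $\pi y\ge1$ has order at most $\ell$ and that some $\bar y\in P^{k+k_0}$ satisfies $1-\pi\bar y>\delta/2$.

\emph{Removing large coordinates.} We first arrange that $\bar y_j<N$ for all $j$. Let $I=\{j:\bar y_j\ge N\}$ and $\gamma=1-N\sum_{j\in I}\pi_j$. Since $\pi\bar y<1$, we have $\gamma\in(0,1]$. Each coordinate of a solution can be reduced modulo the order of its column. Therefore $\sum_{j\notin I}(\pi_j/\gamma)y_j\ge1$ is valid. It is violated by $\bar y$ by at least $1-\pi\bar y$, and after truncation it has order at most $\ell$.

Now delete the columns in $I$, and replace $G$ by its quotient by the subgroup they generate. Every solution of the new equation extends to a solution of the old one. So the inequality remains valid, and in particular the new right-hand side is nonzero. By Observation~\ref{obs:map}, the projection of $\bar y$ lies in the new $P^{k+k_0}$. We may thus assume $I=\emptyset$.

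\emph{Staying away from the boundary.} Put
\[
h(y)=1-\pi y,\qquad F=\{j:\pi_j<2\},\qquad \mu(y)=\sum_{j\notin F}y_j .
\]
By \eqref{eq:base}, $b$ lies in the subgroup generated by the columns in $F$. For $j\in F$, raising $\pi_j$ to $2$ gives a valid inequality of order at most $\ell-1$. Hence $h\le\delta/16$ on $P^k\cap\{y_j=0\}$. Since $h\le\delta$ on $P^k$, the split on $y_j$ gives
\begin{equation}\label{eq:boundary}
h(y)\le\frac\delta{16}+\delta y_j\qquad\text{for all }y\in P^{k+1},\ j\in F.
\end{equation}

\emph{A local norm.} Take $T$ and $A$ from Lemma~\ref{lem:round}, and define $\Lambda y=(Ay_F,\ \pi_Fy_F,\ \one y_F)$. The cone $\Lambda(\R^m_+)$ is polyhedral, has dimension at most $|T|+2$, and is pointed because of its last coordinate. Its relative interior is $\{\Lambda y:y_F>0\}$. Let $\Phi$ be its barrier. For $y_F>0$, define a seminorm on $\R^m$ by
\[
|d|_y^2=\|\Lambda d\|_{\Lambda y}^2+\mu(d)^2+(\pi d/\delta)^2 .
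\]

\begin{claim}\label{claim:step}
Let $K\subseteq\R^m_+$ be convex, and let $y\in\SC(K)$ satisfy $y_F>0$ and $h(y)\ge\delta/4$. Then there is $d$ with $y\pm d\in K$ and $|d|_y=\eta$.
\end{claim}

\begin{proof}
By convexity it is enough to obtain $|d|_y\ge\eta$. Suppose an integral form $a$ satisfies $\dist(a(y),\Z)\ge\theta>0$. Then $y$ lies on a segment of $K$ that joins the two sides of the corresponding split. So there is $d$ with
\begin{equation}\label{eq:move}
y\pm d\in K,\qquad a(y+d)-a(y)=\theta .
\end{equation}
We have $\mu(y)<1/2$, because $\pi y<1$. If $\mu(y)\ge1/8$, then \eqref{eq:move} with $a=\mu$ and $\theta=1/8$ proves the claim. Assume from now on that $\mu(y)<1/8$.

Let $\Pi d=(Ad_F,\mu(d))$, omitting the last coordinate if $F$ contains all indices. This maps onto $\R^{n'}$ for some $n'\le|T|+1$. Give $\R^{n'}$ the Euclidean norm $\|u\|=\min\{|d|_y:\Pi d=u\}$. This is a norm, since $|d|_y=0$ implies $\Pi d=0$. Let $\LL'$ be the set of integer points of $\R^{n'}$ whose part $z\in\Z^T$ satisfies $\sum_lz_lq_l=b$. It is a translate of a full-rank lattice.

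We show that $\dist(\Pi y,\LL')\ge1/4$. Otherwise $\Pi(y+d)\in\LL'$ for some $d$ with $|d|_y<1/4$. Then $h(y+d)>0$, and the integer $\mu(y+d)$ is zero. By Fact~\ref{fact:barrier}(a), we have $\Lambda(y+d)=\Lambda y'$ for some $y'$ that is positive on $F$ and zero elsewhere. Lemma~\ref{lem:round} gives $y'\in\conv X$. But $\pi y'=\pi(y+d)<1$, a contradiction.

Apply Fact~\ref{fact:transfer} at $\Pi y$. After multiplying by a positive integer, we obtain an affine function $a'$, integer on $\LL'$, with
\[
\dist(a'(\Pi y),\Z)\in[\tfrac14,\tfrac12],\qquad \|\nabla a'\|\le12n' .
\]
Its coefficient on $\mu$ is an integer. Its other coefficients and its constant term are congruent to $\chi(q_l)$ and $-\chi(b)$, for some character $\chi$ of $G$. For $j\notin F$ choose $\epsilon_j\equiv\chi(q_j)$ with $|\epsilon_j|\le1/2$. By the first part of Lemma~\ref{lem:round},
\[
a(z)=a'(\Pi z)+\sum_{j\notin F}\epsilon_jz_j
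\]
is an integral form for the instance.

The added sum has absolute value at most $1/16$ at $y$. So we can apply \eqref{eq:move} with $\theta=3/16$. Since $y\pm d\ge0$, we have $|d_j|\le y_j$, and the added sum has absolute value at most $1/16$ at $d$ as well. Thus $1/8\le\|\nabla a'\|\,|d|_y\le 12n'|d|_y$, which proves the claim.
\end{proof}

\emph{The potential.} Let
\[
\Theta(y)=\Phi(\Lambda y)+\mu(y)^2+6\beta\,(h(y)/\delta)^2 .
\]
Starting from $y^0=\bar y$, we construct points $y^i$ for $0\le i\le k_0-1$ such that
\[
y^i\in P^{k+k_0-i},\qquad h(y^i)\ge\delta/4,\qquad \Theta(y^i)\ge\Theta(\bar y)+i\eta^2/4 .
\]
Given $y^i$ with $i\le k_0-2$, inequality \eqref{eq:boundary} shows that $y^i_F>0$. Apply Claim~\ref{claim:step} with $K=P^{k+k_0-i-1}$. By Fact~\ref{fact:barrier}(a),
\[
\tfrac12\big(\Theta(y^i+d)+\Theta(y^i-d)\big)\ge\Theta(y^i)+\eta^2/4 .
\]
Let $y^{i+1}$ be whichever of $y^i\pm d$ has the larger potential.

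We have $h(y^{i+1})\ge\delta/4-\eta\delta\ge\delta/8$. By \eqref{eq:boundary}, it follows that $y^{i+1}_j\ge1/16\ge\bar y_j/(16N)$ for $j\in F$. Fact~\ref{fact:barrier}(b) and $\mu(y^{i+1})<1/2$ now give
\begin{equation}\label{eq:range}
\Theta(y^{i+1})-\Theta(\bar y)\le\beta+6\beta\Big((h(y^{i+1})/\delta)^2-\tfrac14\Big).
\end{equation}
The left side is nonnegative, so $(h(y^{i+1})/\delta)^2\ge1/12$. Hence $h(y^{i+1})\ge\delta/4$, and the construction continues.

Finally, $h\le\delta$ on $P^k$, so the right side of \eqref{eq:range} is at most $7\beta$. Thus $(k_0-1)\eta^2/4\le7\beta$, contradicting the choice of $k_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

For all $i,\ell\ge0$ we have
\[
\viol(1+ik_0,\ell)\le16^{\ell}\,2^{-i}.
\]
Indeed, this holds for $\ell=0$ by \eqref{eq:base}, it is trivial for $i=0$, and Lemma~\ref{lem:halve} is the induction step. Taking $\ell=m$ proves the second statement of the theorem.

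Any sequence of $N$ elements of $G$ has a nonempty subsequence with sum zero. So the vertices $z$ of $\conv X$ satisfy $\|z\|_1<N$. The recession cone is $\R^m_+$. Hence a facet other than a nonnegativity constraint has the form $\pi y\ge1$ with $\pi\ge0$. The vector $\pi$ is determined by $m$ independent equations of the form $\pi z=1$, with $z$ a vertex, or $\pi_j=0$. By Hadamard's inequality, $\Delta\pi$ is integral for some positive integer $\Delta\le N^m$.

After $1+k_0(4m+\lceil m\log N\rceil+1)$ rounds, the integral form $\Delta(1-\pi y)$ is less than $1$ on the current relaxation. One further round makes it at most $0$. This gives every facet in $O(m\log^{11}N)$ rounds. \qed

\section{A Nearly Linear Lower Bound}

We construct a polytope whose integer hull is a $t$-wide simplex, and which contains a point at very large lattice height above that simplex. We then aggregate its constraints into one group equation. Throughout, $t$ is fixed and implied constants may depend on it.

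\subsection{A Number with a Large Denominator}

Fix an odd $w\ge3$ such that $W=2^w$ satisfies $(W-1)/3\ge2\omega(t)$. Let $s>w(W+1)$ be a large even integer, let $B=2^s$, and let $k\ge1$.

Behrend's construction \cite{Behrend} gives a set $\cA$ of integers in $[0,B/(4W)]$, with $|\cA|\ge B\,2^{-O(\sqrt s)}\ge2$, such that
\begin{equation}\label{eq:behrend}
d_1+\dots+d_W=Wd_0,\quad d_0,\dots,d_W\in\cA\qquad\Longrightarrow\qquad d_0=d_1=\dots=d_W .
\end{equation}
(Take the integers in this range whose digits in base $2^{\lceil\sqrt s\rceil}$ are all below $1/W$ times the base, and keep those with the most frequent sum of squared digits. There are no carries, and a Euclidean ball is strictly convex.)

Put $p=|\cA|^k$. Consider the sequences $(d_i)_{i\ge1}$ over $\cA$ of period $p$ whose $p$ windows of length $k$ are pairwise distinct. These are the de Bruijn sequences. Counting shifts as different, there are $(|\cA|!)^{p/|\cA|}\ge2^{p/2}$ of them \cite{deBruijn}. They give distinct rational numbers
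\[
\xi=\sum_{i\ge1}d_iB^{-i}\in(0,\tfrac13).
\]
At most $H^2$ rationals in $[0,1)$ have denominator at most $H$. We can therefore fix a sequence for which $3\xi$ has reduced denominator
\begin{equation}\label{eq:H}
H\ge2^{p/4}.
\end{equation}
Define $x_n=[(-2)^n\xi]$ and $D=sp$. Since $B^p\xi\equiv\xi\pmod1$, we may read the index $n$ modulo $D$. Both $2x_n+x_{n+1}$ and $Wx_n+x_{n+w}$ are integers.

\subsection{A Tall Pyramid over a Wide Simplex}

Let $U=2W^3$ and $L=2UB^{k+1}$. For $(y,\kappa)\in\R^D\times\R$ and $\ell\in\Z/s\Z$, put
\begin{align*}
u_\ell&=\sum_{n\equiv\ell\ (\mathrm{mod}\ s)}y_n, &
\theta_\ell&=W^2u_\ell-Wu_{\ell-w}+u_{\ell-2w},\\
\sigma&=L\kappa-\sum_n\lfloor Lx_n\rfloor y_n, &
\tau&=U-\one y-\kappa-\one\theta-\sigma .
\end{align*}
Define
\[
Z=\{(y,\kappa):\ \one y=W+1,\ \ y,\kappa,\theta,\sigma,\tau\ge0\},\qquad
\LL_Z=\{(y,\kappa)\in\Z^{D+1}:\one y=W+1\}.
\]
The description of $Z$ involves only the leading digits of the numbers $x_n$. Nevertheless, we will see that its integer points satisfy the exact equation $h=0$, where
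\[
h(y,\kappa)=\kappa-\sum_nx_ny_n .
\]
Let $v_n=(We_n+e_{n+w},\ Wx_n+x_{n+w})$ and $M=\conv\{v_0,\dots,v_{D-1}\}$. Related circulant simplices are used in \cite{DKNS} to obtain empty simplices of large width.

\begin{lemma}\label{lem:points}
The integer points of $Z$ are exactly $v_0,\dots,v_{D-1}$. Each has $\tau\ge2$.
\end{lemma}

\begin{proof}
Every orbit of $\ell\mapsto\ell+w$ in $\Z/s\Z$ has more than $W+1$ elements. At $v_n$, the only nonzero entries of $\theta$ are therefore $\theta_n=W^3$ and $\theta_{n+3w}=1$. Both $\kappa$ and $\sigma=\sum_j[Lx_j]y_j$ are integers in $[0,W]$. Hence $\tau\ge W^3-3W-2\ge2$, and $v_n\in Z$.

Conversely, let $(y,\kappa)\in Z$ be integral. At most $W+1$ entries of $u$ are nonzero. So there is $\ell\in\{0,\dots,s-1\}$ with $u_{\ell+w}\ge1$ and $u_{\ell+2w}=0$. The inequality $\theta_{\ell+2w}\ge0$ gives $u_\ell\ge Wu_{\ell+w}$, which forces $u_\ell=W$ and $u_{\ell+w}=1$. Thus
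\[
y=\sum_{j=1}^We_{si_j+\ell}+e_{si_0+\ell+w}\qquad\text{for some }i_0,\dots,i_W\in\{0,\dots,p-1\}.
\]
Since $Lh=\sigma-\sum_n[Lx_n]y_n$ and $0\le\sigma\le U$, we have $|h|\le U/L$. Moreover,
\[
-h\equiv(-2)^\ell\Big(\sum_{j=1}^WB^{i_j}-WB^{i_0}\Big)\xi\pmod 1 .
\]
Multiplying by $(-2)^{s-\ell}$ shows that
\[
\zeta=\sum_{l\ge1}c_lB^{-l},\qquad\text{where}\quad c_l=\sum_{j=1}^Wd_{i_j+1+l}-Wd_{i_0+1+l},
\]
is within $BU/L=B^{-k}/2$ of an integer. As $|c_l|\le B/4$, we have $|\zeta|\le1/3$, and so $|\zeta|\le B^{-k}/2$.

If $c_l$ is the first nonzero coefficient, then $|\zeta|\ge\frac23B^{-l}$. Consequently $c_1=\dots=c_k=0$. By \eqref{eq:behrend}, the $W+1$ corresponding windows of length $k$ coincide, so $i_0=i_1=\dots=i_W$. Therefore $y=We_n+e_{n+w}$ for some $n$. Now $h$ is an integer of absolute value less than one, so $(y,\kappa)=v_n$.
\end{proof}

\begin{lemma}\label{lem:wide}
The simplex $M$ is $t$-wide with respect to $\LL_Z$.
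\end{lemma}

\begin{proof}
The vectors $z_n=(2e_n+e_{n+1},\ 2x_n+x_{n+1})$ are integral and satisfy
\[
2v_n+v_{n+1}=Wz_n+z_{n+w}.
\]
Let $\phi_n$ and $\rho_n$ be the values at $v_n$ and $z_n$ of the linear part of an integral form. Write $\osc$ for the maximum minus the minimum of a periodic sequence. Since $v_0+z_n-z_{n'}\in\LL_Z$ for all $n,n'$, the number $\osc\rho$ is an integer.

If $\osc\rho=0$, the identity gives $\osc\phi\le\osc(2\phi_n+\phi_{n+1})=0$. Otherwise it gives
\[
3\osc\phi\ \ge\ \osc(W\rho_n+\rho_{n+w})\ \ge\ (W-1)\osc\rho\ \ge\ 6\omega(t).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rankZ}
If $0\le j\le\log(H/(4L))/\log(4D)$, then $\LC_t^j(Z)\not\subseteq M$.
\end{lemma}

\begin{proof}
The vectors $We_n+e_{n+w}$ are linearly independent, by diagonal dominance. Hence $\aff M=\{\one y=W+1,\ h=0\}$. The set $h(\LL_Z)=h(\LL_Z-v_0)$ is a group. It contains $1$ and $x_0-x_1\equiv3\xi\pmod1$, so it contains $\frac1H\Z$.

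Let $c$ be the average of the $v_n$, and let $c^j=c+(0,(4D)^{-j}/L)$. Passing from $c$ to $c^0$ increases $\kappa$ by $1/L$ and $\sigma$ by $1$. It decreases $\tau$ by at most $2$, so $c^0\in Z$.

If $h(c^j)=(4D)^{-j}/L\ge4/H$, then $\lambda h(c^j)\in\frac1H\Z$ for some $\lambda\in[\frac14,\frac12]$. For this $\lambda$, the affine hull of $(1-\lambda)M+\lambda c^j$ meets $\LL_Z$. By Lemmas~\ref{lem:pyramid} and~\ref{lem:wide}, $c^j\in\LC_t^j(Z)$ then implies $c^{j+1}\in\LC_t^{j+1}(Z)$. None of the points $c^j$ lies in $M$.
\end{proof}

\subsection{Aggregation into a Cyclic Group}

We now apply the classical aggregation of equations \cite{Bradley}.

\begin{lemma}\label{lem:embed}
There is a constant $C$ such that the following holds whenever $N\ge B^{k+C}$ and $N/2\le b<N$. There is an affine map $\varphi:\R^{D+1}\to\R^{N-1}$ that sends $\LL_Z$ to integer solutions of $\sum_iiy_i=b$, sends $Z$ to nonnegative solutions of this equation, and sends $Z\setminus M$ outside $P(N,b)$.
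\end{lemma}

\begin{proof}
Identify $(y,\kappa)$ with $z=(y,\kappa,\theta,\sigma,\tau)$. Then $Z$ is given by $z\ge0$, $\one z=U$, and $s+2$ homogeneous integer equations $\rho_i(z)=0$. These are the definitions of the $\theta_\ell$, the equation $U\one y=(W+1)\one z$, and the definition of $\sigma$. Their coefficients are bounded in absolute value by $C_i=U$ for $i\le s+1$, and by $C_{s+2}=L$.

Set $\lambda_1=1$, $\lambda_{i+1}=(UC_i+1)\lambda_i$ and $\Gamma=\lambda_{s+3}$. Then $\Gamma\le B^{k+O(1)}$, so we can choose $C$ to ensure $N\ge12U\Gamma$. Define an integer vector $g$ by
\[
gz=\Gamma\,\one z+\sum_i\lambda_i\rho_i(z).
\]
Since $\sum_i\lambda_iC_i<\Gamma$, we have $0<g_j<2\Gamma$. For integral $z\ge0$ with $\one z\le U$,
\begin{equation}\label{eq:agg}
gz=U\Gamma\quad\Longleftrightarrow\quad z\in Z .
\end{equation}
Indeed, $|\rho_i(z)|\le UC_i$. Reducing $gz=U\Gamma$ modulo $\lambda_2,\lambda_3,\dots$ in turn therefore shows that every $\rho_i(z)$ vanishes.

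The numbers $g_j$ are distinct. To see this, note that every coordinate of $z$, except possibly $\sigma$, is positive at some $v_n$. If two weights were equal, moving one unit between the two coordinates would give two integer points of $Z$ at $\ell_1$-distance $2$, by \eqref{eq:agg}. This contradicts Lemma~\ref{lem:points}.

The number $g_*=b-U\Gamma$ is at least $5U\Gamma$, so it differs from all the $g_j$. Let $\varphi(z)$ have entry $z_j$ in column $g_j$, entry $1$ in column $g_*$, and zero elsewhere. The first two properties are immediate.

For the third, consider a nonnegative integer solution of $gz+g_*z_*\equiv b\pmod N$ with $\one z+2Uz_*\le3U$. Clearly $z_*\le1$. If $z_*=0$, then $0\le gz<6U\Gamma\le b<N$, which is impossible. So $z_*=1$ and $\one z\le U$. Then $gz\equiv U\Gamma$ with both sides in $[0,N)$, and \eqref{eq:agg} gives $z\in Z$.

Thus $\one z+2Uz_*\ge3U$ is valid on the face of $P(N,b)$ supported on these columns, and it defines the face $\varphi(M)$. All points of $\varphi(Z)$ satisfy it with equality, and $\varphi$ is injective. The third property follows.
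\end{proof}

\subsection{Proof of Theorem~\ref{thm:master}}

The upper bound is Theorem~\ref{thm:upper} with $m=N-1$.

For the lower bound, the automorphism $q\mapsto-q$ lets us assume $N/2\le b<N$. Let $s$ be an even integer nearest to $(\log N)^{2/3}$, and let $k=\lfloor(\log N)/s-C\rfloor$. Then Lemma~\ref{lem:embed} applies, and
\[
p=|\cA|^k\ \ge\ N\,2^{-O(s+(\log N)/\sqrt s)}=N\,2^{-O((\log N)^{2/3})}.
\]
By Observation~\ref{obs:map}, $\varphi$ maps $\LC_t^j(Z)$ into $\LC_t^j(\R^{N-1}_+)$. Also $D\le N$ and $L\le N$. By \eqref{eq:H} and Lemmas~\ref{lem:rankZ} and~\ref{lem:embed}, the $t$-rank of $P(N,b)$ is at least
\[
\frac{p/4-\log(4N)}{\log(4N)}\ \ge\ N\,2^{-O((\log N)^{2/3})}.
\]
This concludes the proof. \qed

\section{Applications}

\subsection{Knapsack Problems in General Integer Variables}

Both bounds pass from group equations to ordinary equations.

\begin{cor}\label{cor:knapsack}
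Let $A\in\Z_+^{n\times m}$ and $b\in\Z_+^n\setminus\{0\}$, and suppose $P=\{y\ge0:Ay=b\}$ contains an integer point. Then $P$ has split rank $O\big(m\,(n\log(\|b\|_\infty+1))^{11}\big)$. The master knapsack $\{y\in\R^b_+:\sum_iiy_i=b\}$ has split rank $b^{1\pm o(1)}$.
\end{cor}

\begin{proof}
Let $X$ be the instance obtained by reading $Ay=b$ modulo $\|b\|_\infty+1$. Every point of $X$ satisfies $Ay\ge b$, so $P\cap\conv X$ is the integer hull of $P$. On $P$, each integral form of $X$ agrees with an affine function with integer coefficients. Hence the $k$-th split closure of $P$ is contained in that of the corner relaxation, and Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, repeat the proof of Theorem~\ref{thm:master} with $N=b+1$. Lemma~\ref{lem:embed} maps $Z$ into the master knapsack, whose integer hull is contained in $P(N,b)$.
\end{proof}

\subsection{A Two-slope Facet with Infinite Rank}

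We now prove Theorem~\ref{thm:infinite}. The first step is a mixed-integer variant of the two-slope constructions of \cite{BHM,KZ}, which starts from an arbitrary valid inequality. Its proof adapts the maximality argument for symmetric numerical semigroups \cite{FGH}.

\begin{lemma}\label{lem:twoslope}
Let $q_j$ and $b\notin\Z$ be rational. Suppose that $\sum_jc_jy_j+\gamma_+s_++\gamma_-s_-\ge1$ has positive rational coefficients and is valid for
\[
\sum_jq_jy_j+s_+-s_-\equiv b\pmod1,\qquad y\in\Z^m_+,\quad s_+,s_-\ge0 .
\]
Then there is a two-slope facet $\pi$ with slopes $\gamma_+$ and $-\gamma_-$ such that $\pi(q_j)\le c_j$ for all $j$.
\end{lemma}

\begin{proof}
Call the second coordinate of a point of $\R^2$ its \emph{height}. Let $\Lambda$ be the lattice with basis $g_\pm=(\pm1,\gamma_\pm)/n$. Choose the integer $n>\gamma_++\gamma_-$ so that $(1,0)$, $(b,1)$ and all $(q_j,c_j)$ lie in $2\Lambda$. The point $z^*=(b,1)-g_+-g_-$ has positive height and is not in $2\Lambda$.

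Consider the submonoids of $\Lambda$ that contain $g_\pm$, $\pm(1,0)$ and all $(q_j,c_j)$, that do not contain $z^*$, and whose elements outside $\Z(1,0)$ have positive height. By validity, the monoid generated by the listed points is one of them. By Zorn's lemma there is a maximal one, $\Sigma$.

For each $z\in\Lambda$, exactly one of $z$ and $z^*-z$ lies in $\Sigma$. They cannot both lie in it, so suppose that neither does. If $z$ has positive height, maximality gives $z^*-iz\in\Sigma$ for some integer $i\ge2$. In any case, then, the height of $z$ is at most half that of $z^*$. The same holds for $z^*-z$, so both have exactly half the height of $z^*$. This forces $i=2$ and $z^*-2z\in\Z(1,0)\subseteq2\Lambda$, a contradiction.

For $u\in\frac1n\Z$, let $\pi(u)$ be the least height of a point of $\Sigma$ with first coordinate $u$. On this grid $\pi$ is nonnegative, periodic and subadditive, with $\pi(0)=0$ and $\pi(q_j)\le c_j$. The points of $\Lambda$ with first coordinate $u$ are spaced $(\gamma_++\gamma_-)/n$ apart, and those of height at least $\pi(u)$ lie in $\Sigma$. The previous paragraph therefore gives $\pi(u)+\pi(b-u)=1$.

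Since $g_\pm\in\Sigma$, the difference $\pi(u+1/n)-\pi(u)$ lies in $[-\gamma_-/n,\gamma_+/n]$. By the spacing it equals one of the endpoints. Linear interpolation from the grid preserves subadditivity \cite{GJ} and symmetry, and gives the required function.
\end{proof}

\paragraph{The example}
Let $m\ge4$, and let $p_1,\dots,p_m=2,3,7,43,\dots$ be Sylvester's sequence, defined by $p_{i+1}=p_1\cdots p_i+1$. Put $S=p_1\cdots p_m$ and $a_i=S/p_i$, so that $\sum_ia_i=S-1$. Let $b=(m-2)S+1$ and $N=b+2$, and consider
\begin{equation}\label{eq:example}
x=\frac{ay+s_+-s_--b}{N},\qquad x\in\Z,\quad y\in\Z^m_+,\quad s_+,s_-\ge0 .
\end{equation}

\begin{lemma}\label{lem:example}
The inequality $s_++s_-+x\ge1$ is valid for \eqref{eq:example}. It has infinite $t$-rank if $m\ge4\omega(t)+2$, and infinite split rank if $m=4$.
\end{lemma}

\begin{proof}
We have $a_i\equiv-1\pmod{p_i}$ and $a_j\equiv0\pmod{p_i}$ for $j\neq i$. Thus $\gcd(a)=1$, and $ay=b$ has integer solutions. Each of them has $y_i\equiv-1\pmod{p_i}$ for all $i$. None is nonnegative, because $\sum_i(p_i-1)a_i=(m-1)S+1>b$. This proves validity when $x=0$. The case $x\ge1$ is trivial. If $x\le-1$, then $s_-+x\ge-(N-1)x-b\ge1$.

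The following feasible points have $x=0$ and satisfy the inequality with equality:
\[
z_0:\ y=(p_i-2)_{i=1}^m,\ s=(0,1);\qquad\quad z_i:\ y=(m-2)p_ie_i,\ s=(1,0)\quad(1\le i\le m).
\]
Let $M=\conv\{(z_0+z_i)/2:1\le i\le m\}$. The values of an integral form $\alpha x+\beta y+\beta_0$ at its vertices differ by multiples of $(m-2)/2$. So $M$ is $t$-wide if $m\ge4\omega(t)+2$.

Let $c$ be the average of the vertices. Obtain $v$ from $c$ by decreasing both $s_+$ and $s_-$ by a small $\epsilon>0$. Then $v$ lies in the linear relaxation and violates the inequality. The affine hull of $\frac12(M+v)$ has $x=0$ and projects onto $\{y:ay=b\}$, so it meets $\LL$. By Lemma~\ref{lem:pyramid}, the point obtained with $\epsilon/(4m)$ in place of $\epsilon$ survives the next round. By induction, a violating point survives every round.

For $m=4$ and $t=1$, take instead $M=\conv\{z_0,\dots,z_4\}$. The values of an integral form at $z_1,\dots,z_4$ differ by even integers. If they are all equal, then $\beta$ is an integer multiple of $a$. In that case the value at $z_0$ also differs from them by an even integer, since $ay=b+1$ at $z_0$ and $ay=b-1$ at the others. So $M$ is $1$-wide. With $v$ defined as before, the affine hull of $\frac12(M+v)$ has $x=0$ and projects onto all $y\in\R^4$. The same induction applies.
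\end{proof}

All the points used in the induction have $x=0$. Hence the argument also applies to the knapsack set $ay+s_+-s_-=b$. For $m=4$ this is the set displayed in \S\ref{sec:results}.

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
In the nonbasic variables, the inequality of Lemma~\ref{lem:example} reads
\[
ay+(N+1)s_++(N-1)s_-\ge N+b .
\]
Its coefficients are positive. Normalize it, rescale the continuous variables by $N$, and apply Lemma~\ref{lem:twoslope}. The resulting two-slope facet generates a cut for \eqref{eq:example} whose coefficients are no larger. Every violating point constructed in Lemma~\ref{lem:example} also violates this cut, so the cut has infinite rank.
\end{proof}

\end{document}
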